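# The Sharp Price of Crossed Group Structures in Oracle Estimation of Multi-Group Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

We study functional linear regression in which each predictor divides the subgroups into $M$ clusters in its own way. For the oracle estimator, which knows these clusters, the bound of Yu, Kusmec, Wang and Nettleton (2023) multiplies the spline approximation error by $M^{1/2}$. We determine how far this factor can be reduced.

For a fixed nonsingular correlation matrix $\Sigma$ of the predictors, we define an exponent $\theta(\Sigma)<1/2$ through a finite-dimensional inequality. It is positive exactly when the matrix of absolute off-diagonal correlations has spectral radius above one. In that case the worst-case Lebesgue constant of the least squares projection has exact order $M^{\theta}$. Three predictors suffice to bring $\theta$ arbitrarily close to $1/2$.

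We then consider Gaussian models with nearly Brownian predictors, balanced clusters of polynomially growing size, and at most $n_0^2$ subgroups of $n_0$ subjects. We obtain the worst-subgroup rate of the oracle estimator up to an arbitrarily small power of $M$. When $\theta>0$, there are models in which it misses the minimax rate by a power of $M$, simultaneously for all roughness parameters and all numbers of equally spaced knots up to $n_0^{1/2}$. With small clusters, it can even be polynomially worse than fitting every subgroup separately.

**Key Words:** Diagonal stability; Fusion learning; Lebesgue constant; Lower bound; Spline approximation.

## 1. INTRODUCTION

In genotype-by-environment studies, two genotypes may react alike to temperature and differently to rainfall. Each environmental variable then induces its own grouping of the genotypes, and these groupings cross. Because breeding decisions concern individual genotypes, one wants an estimator that is accurate for all of them at once.

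Yu et al. (2023) describe this situation by the multi-group functional linear model (FLM)

$$Y_{ik}=\beta_k+\sum_{\ell=1}^L\int_0^1X_{ik\ell}(t)\alpha_{k\ell}(t)\,dt+\varepsilon_{ik},\qquad i\le n_0,\ k\le K. \tag{1}$$

The intercept $\beta_k$ is constant on the clusters of a partition $\mathbb G_0$ of $\{1,\dots,K\}$, and $\alpha_{k\ell}$ is constant on the clusters of a partition $\mathbb G_\ell$. Their Theorem 1 bounds the largest subgroup error of the oracle spline estimator, and their Theorem 2 gives the same bound for an adaptive fused lasso. With at most $M$ clusters per partition and $N$ knots of degree $\varrho$, the approximation term is $M^{1/2}N^{-(\varrho+1)}$. Their Remark 1 gives a rate without $M^{1/2}$ when the partitions coincide. This paper asks whether crossing really has such a cost.

Covariate-specific groupings have been studied by several authors; see, for example, Tang and Song (2016), Cytrynbaum (2020) and Li and Li (2026). These papers treat parametric models, where there is no spline approximation error to amplify. It is well known that the Lebesgue constant controls this amplification for least squares (Huang 2003; Belloni et al. 2015). For crossed partitions, the closest results we know concern electrical flows, whose projection corresponds to two perfectly collinear predictors. There, square-root growth can occur (Kelner and Maymounkov 2011; Schild et al. 2018, Example 1.1). Those examples rely on collinearity: for two predictors with a fixed nonsingular correlation matrix, the constant is bounded.

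We obtain three results for a fixed nonsingular correlation matrix. (1) We characterize when the worst-case Lebesgue constant grows polynomially, and find its exact order $M^\theta$ in that case. (2) In a balanced Gaussian FLM with nearly Brownian predictors, we replace the exponent $1/2$ by any number above $\theta$, and show that tuning cannot improve the resulting rate by a power of $M$. (3) In the same setting, we show that the loss comes from the joint fit, since a simple cluster-wise fit attains the classical single-group rate.

The exponent is defined through diagonal stability in $\ell_p$, a notion from systems theory (Pastravanu and Voicu 2006). Its threshold is the boundary of the walk-summability condition of Malioutov et al. (2006). Our upper bounds use the classical device of testing an equation against a power of its solution; see Cialdea and Maz'ya (2005). Our lower bound is inspired by the use of heavy-tailed laminates to show that Meyers' exponent for elliptic equations is sharp (Faraco 2003).

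Section 2 defines the estimators and the exponent. Section 3 states the theorems, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2. METHODOLOGY

### 2.1. CROSSED PARTITIONS AND THEIR LEBESGUE CONSTANT

Fix a positive definite $L\times L$ correlation matrix $\Sigma$, with smallest eigenvalue $\sigma$. Write $\operatorname{ave}_k=K^{-1}\sum_{k=1}^K$, and let $|\cdot|$ be the Euclidean norm. For an array $x=(x_1,\dots,x_K)$ of vectors, put

$$\|x\|_p=(\operatorname{ave}_k|x_k|^p)^{1/p},\qquad \|x\|_\infty=\max_k|x_k|.$$

Let $\mathcal V$ consist of the arrays $u\in(\mathbb R^L)^K$ such that, for each $\ell$, $u_{k\ell}$ is constant on the clusters of $\mathbb G_\ell$. The population least squares projection and its Lebesgue constant are

$$\Pi b=\arg\min_{u\in\mathcal V}\sum_k(b_k-u_k)^\top\Sigma(b_k-u_k),\qquad \Lambda=\sup_{\|b\|_\infty\le1}\|\Pi b\|_\infty .$$

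If the partitions coincide, then $\Pi$ takes cluster averages and $\Lambda=1$.

Write $t^{\langle a\rangle}=|t|^a\operatorname{sgn}(t)$. For $p\ge2$ and weights $w=(w_1,\dots,w_L)$, define

$$F_{p,w}(x)=\sum_{\ell=1}^Lw_\ell\,x_\ell^{\langle p-1\rangle}(\Sigma x)_\ell,\qquad x\in\mathbb R^L .$$

Call $p$ *stable* if there are positive weights for which $F_{p,w}(x)>0$ for all $x\ne0$. Set

$$p^*=\sup\{p\ge 2:\ p\text{ is stable}\},\qquad \theta=\theta(\Sigma)=1/p^*, \tag{2}$$

with $1/\infty=0$. Finally, let $A$ be the matrix with entries $|\Sigma_{\ell j}|1\{\ell\ne j\}$, and let $r$ be its spectral radius.

### 2.2. ORACLE ESTIMATORS

Let $\mathcal S_N$ be the space of splines of fixed degree $\varrho\ge2$ with simple interior knots $j/(N+1)$, $1\le j\le N$. For $f=(f_0,f_1,\dots,f_L)\in\mathbb R\times L^2[0,1]^L$, write

$$Z_{ik}(f)=f_0+\sum_\ell\int_0^1 X_{ik\ell}(t)f_\ell(t)\,dt.$$

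The true parameter of subgroup $k$ is $\phi_k=(\beta_k,\alpha_{k1},\dots,\alpha_{kL})$. Let $\mathcal V_N$ consist of the arrays in $(\mathbb R\times\mathcal S_N^L)^K$ whose $\ell$th component is constant on the clusters of $\mathbb G_\ell$, $0\le\ell\le L$.

Put $J(v,v_1)=\int v''v_1''$ and $J(v)=J(v,v)$. For $\lambda\in[0,\infty)^L$, the oracle estimator $\hat f^{N,\lambda}$ minimizes

$$\operatorname{ave}_k\Big[n_0^{-1}\sum_i\{Y_{ik}-Z_{ik}(f_k)\}^2+\sum_{\ell=1}^L\lambda_\ell J(f_{k\ell})\Big] \tag{3}$$

over $\mathcal V_N$. Up to a rescaling of $\lambda$, this is estimator (9) of Yu et al. (2023).

### 2.3. CLUSTER-WISE LEAST SQUARES (CLS)

For comparison, consider the following estimator. For each $\ell$ and each cluster $\mathcal G\in\mathbb G_\ell$, fit a single $f\in\mathbb R\times\mathcal S_N^L$ by least squares to all subjects in $\mathcal G$, and keep only its $\ell$th component. These fits deliberately ignore the heterogeneity of the other components. With singleton clusters, CLS is the unpenalized subgroup-specific least squares (SSLS) estimator.

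## 3. ASYMPTOTICS

Throughout, $c$ and $C$ are positive constants that do not depend on the sample sizes, the partitions or the tuning parameters.

### 3.1. ORDER OF THE LEBESGUE CONSTANT

Theorem 1 gives the worst-case size of $\Lambda$. Its proof is in Sections S.1–S.3.

**Theorem 1.** *Let $\Sigma$ be a fixed positive definite correlation matrix.*

*(i) We have $0\le\theta<1/2$, and $\theta>0$ if and only if $r>1$.*

*(ii) Suppose that every cluster contains at least $K/M$ subgroups. If $r<1$, then $\Lambda\le C$. If $r=1$, then $\Lambda\le C_\epsilon M^\epsilon$ for every $\epsilon>0$. If $r>1$, then $\Lambda\le CM^\theta$.*

*(iii) Let $r>1$ and $\gamma>0$. There is $c>0$ such that, for all integers $M\ge1$ and $d\ge M^\gamma$, some partitions of $K=Md$ subgroups, each into $M$ clusters of size $d$, have $\Lambda\ge cM^\theta$.*

### 3.2. CONVERGENCE RATE OF THE ORACLE ESTIMATORS

For functions on $[0,1]$, define

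$$\mathcal Iv(t)=\int_t^1v,\qquad \langle v,v_1\rangle=\int_0^1(\mathcal Iv)(\mathcal Iv_1),\qquad |v|^2=\langle v,v\rangle .$$

This is the covariance inner product of Brownian motion. For parameters $f$ and $g$, put $|f|^2=f_0^2+\sum_{\ell\ge1}|f_\ell|^2$ and

$$\Gamma(f,g)=\mathrm E\{Z_{ik}(f)Z_{ik}(g)\},\qquad \Gamma_0(f,g)=f_0g_0+\sum_{\ell,j\ge1}\Sigma_{\ell j}\langle f_\ell,g_j\rangle .$$

We use the following assumptions.

**(A1)** Each partition has $M$ clusters of $d$ subgroups, so $K=Md$. Moreover, $M\to\infty$, $K\le n_0^2$, and $d\ge M^\gamma$ for a fixed $\gamma>0$.

**(A2)** The vectors $(X_{ik\ell})_{\ell\le L}$ are i.i.d. centered Gaussian processes with continuous paths. For a fixed $\eta\in(0,\sigma/2]$, they satisfy $|\Gamma(f,g)-\Gamma_0(f,g)|\le\eta|f||g|$. The errors are i.i.d. $N(0,1)$ and independent of the predictors.

**(A3)** We have $|\beta_k|\le1$ and $\sup_t|\alpha_{k\ell}(t)|\le1$, and $\alpha_{k\ell}^{(\varrho-1)}$ is Lipschitz with constant one.

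Assumption (A1) is a balanced version of Assumption (A4) in Yu et al. (2023), where $d\asymp K^\zeta$. Assumption (A2) places the covariance near that of Brownian motions with correlation matrix $\Sigma$. Assumption (A3) is a uniform version of their smoothness condition. Under it, the spline approximation error is $O(N^{-s})$ with $s=\varrho+1$, as in their bound.

Let $\mathcal P_\eta$ be the class of partitions, covariances and parameters satisfying (A1)–(A3). Each cluster has $m=n_0d$ subjects, and the total sample size is $n=Mm$. The loss is the root excess prediction risk of the worst subgroup,

$$\mathcal L(\hat f)=\max_k\Gamma(\hat f_k-\phi_k,\hat f_k-\phi_k)^{1/2}.$$

It combines the intercept loss and the coefficient loss of Yu et al. (2023). Define

$$N_*=\big\lceil(M^{2\theta}m)^{1/(2s+1)}\big\rceil,\qquad R_n=M^{\theta/(2s+1)}\,m^{-s/(2s+1)} .$$

The next theorem is proved in Sections S.4 and S.5.

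**Theorem 2.** *Assume (A1)–(A3), and let $\epsilon>0$.*

*(i) There is $\eta_0=\eta_0(\Sigma,\epsilon)>0$ such that, for $\eta\le\eta_0$ and any sequence $1\le N\le n_0^{1/2}$, uniformly over $\mathcal P_\eta$,*

$$\mathcal L(\hat f^{N,0})=O_P\Big(M^{\theta+\epsilon}N^{-s}+\sqrt{(N+\log M)/m}\Big).$$

*In particular, $\mathcal L(\hat f^{N_*,0})=O_P(M^\epsilon R_n)$.*

*(ii) If $r>1$, then for every $\eta\in(0,\sigma/2]$ there is a sequence of models in $\mathcal P_\eta$ for which*

$$\Pr\Big\{\inf_{1\le N\le n_0^{1/2}}\ \inf_{\lambda\in[0,\infty)^L}\mathcal L(\hat f^{N,\lambda})\ge M^{-\epsilon}R_n\Big\}\to1 .$$

*The parameters can be chosen to differ between any two clusters of the same partition.*

*Remark 1.* The infima in (ii) are inside the probability, so the bound covers tuning by BIC or cross-validation over this range. It also holds for any procedure that agrees with one of these oracle estimators with probability tending to one, such as a refit on consistently estimated groups. When $r>1$, it follows that the exponent $\theta$ in (i) cannot be lowered.

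*Remark 2.* We compare only with the approximation term of Yu et al. (2023), because their stochastic term, as printed, is too small when $\zeta>0$. In their notation, $K\asymp n^{1/10}$, $N\asymp n^{1/4}$ and $\lambda_\ell^{\rm R}=1/\log K$ satisfy their (A5). These choices give $d_{1,n}=o(n^{-1/2})$, which is faster than the parametric rate for an intercept.

### 3.3. COMPARISON WITH CLS AND SSLS

The benchmark is the classical rate for one FLM with $m$ observations; compare Cai and Yuan (2012). Theorem 3, proved by standard arguments in Section S.6, shows that this rate remains available under crossing.

**Theorem 3.** *Under (A1)–(A3), CLS with $N\asymp m^{1/(2s+1)}$ has loss $O_P(m^{-s/(2s+1)})$ uniformly over $\mathcal P_\eta$. This is the minimax rate when the partitions are known. Both statements hold without the condition $d\ge M^\gamma$.*

The oracle estimator therefore loses the factor $M^{\theta/(2s+1)}$, up to $M^{\pm\epsilon}$. It can also lose to the estimator that shares no information between subgroups.

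**Corollary 1.** *Assume (A1)–(A3), $r>1$, and $d\asymp K^\zeta$ with $0<\zeta<\theta/(s+\theta)$. There are $\kappa>0$ and models in $\mathcal P_\eta$ such that, with probability tending to one, every oracle estimator in Theorem 2(ii) has loss at least $M^\kappa$ times that of SSLS with $N\asymp n_0^{1/(2s+1)}$.*

## 4. EXAMPLES

### 4.1. EXAMPLE 1: EQUALLY CORRELATED PREDICTORS

Suppose that all off-diagonal entries of $\Sigma$ equal $\rho\in(0,1)$. Then $r=(L-1)\rho$, so polynomial growth occurs exactly when $\rho>1/(L-1)$. In particular, it never occurs for two predictors.

By averaging over permutations, the weights may be taken equal. Hence $p$ is stable if and only if

$$(1-\rho)\sum_\ell|x_\ell|^p+\rho\Big(\sum_\ell x_\ell\Big)\Big(\sum_\ell x_\ell^{\langle p-1\rangle}\Big)>0\quad\text{for all }x\ne0 .$$

Let $L\ge3$ and $p>2$. Take $x=(1,-t,\dots,-t)$ with $(L-1)^{-1}<t<(L-1)^{-1/(p-1)}$. The second term is negative, so $p$ is unstable for $\rho$ close to one. By Lemma S.1(b), an unstable $p$ satisfies $p\ge p^*$. Thus $\theta\to1/2$ as $\rho\to1$, already for three predictors.

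The maize model of Yu et al. (2023) has six predictors. For $L=6$, the choices $p=4$ and $t=2/5$ give $\theta\ge1/4$ whenever $\rho\ge141/226\approx0.624$.

### 4.2. EXAMPLE 2: NEARLY ORTHOGONAL PREDICTORS

Fix $b\in(0,1)$, let $H$ be a $j\times j$ Hadamard matrix, and put

$$\Sigma=I+B,\qquad B=\frac b{\sqrt j}\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}.$$

Then $B^2=b^2I$, so $\Sigma$ has eigenvalues $1\pm b$. Given $p>2$ and positive weights, let $w_\ell$ be the largest weight and $\mathbf e_\ell$ the corresponding coordinate vector. For $x=\mathbf e_\ell-2b^{-2}B\mathbf e_\ell$, we have $\Sigma x=-\mathbf e_\ell+(1-2b^{-2})B\mathbf e_\ell$. Therefore

$$F_{p,w}(x)\le w_\ell\big(-1+C_{b,p}\,j^{1-p/2}\big),$$

which is negative for large $j$. Hence $\theta\to1/2$ as $j\to\infty$. A bound on the condition number, however close to one, cannot lower the exponent $1/2$ uniformly in $L$.

## 5. DISCUSSION

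Agreement with the oracle estimator is a common goal in fusion learning. Under crossed partitions, this agreement does not guarantee a good rate for the worst subgroup. Our results suggest refitting cluster by cluster once the groups have been identified.

Several limitations remain. The unfavorable models depend on $n$, and we do not claim that they are typical of breeding data. The lower bound concerns the oracle estimator and procedures that coincide with it; we have not proved it for the adaptive fused lasso without refitting. The guarantee for CLS uses a predictor covariance common to all subgroups. We also leave open the exact order of $\Lambda$ when $r=1$ or when the cluster size is bounded.

## SUPPLEMENTARY MATERIAL

### S.1. PRELIMINARIES

Let $P$ replace each $b_{k\ell}$ by its average over the cluster of $\mathbb G_\ell$ containing $k$. It is bounded in every $\|\cdot\|_p$, with a constant depending only on $L$. The operator $G=P\Sigma$ is positive definite on $\mathcal V$, and

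$$\Pi=G^{-1}P\Sigma,\qquad G^{-1}g=\Pi\Sigma^{-1}g\quad(g\in\mathcal V).$$

Thus $\Lambda\asymp\|G^{-1}\|_{\infty\to\infty}$. If all clusters have at least $K/M$ members, then

$$\|u\|_\infty\le CM^{1/p}\|u\|_p\qquad(u\in\mathcal V), \tag{S.1}$$

and the same holds on $\mathcal V_N$. If $u\in\mathcal V$ and $Gu=g$, then $u_{k\ell}^{\langle p-1\rangle}$ is constant on clusters, so

$$\operatorname{ave}_kF_{p,w}(u_k)=\operatorname{ave}_k\sum_\ell w_\ell u_{k\ell}^{\langle p-1\rangle}g_{k\ell}. \tag{S.2}$$

We use the interpolation theorem of Stein and Weiss (1958) in the following form. Let $T$ be a matrix acting on $\mathbb C^L$, let $D$ be a positive diagonal matrix, and let $1/p=(1-\vartheta)/q+\vartheta/2$ with $\vartheta\in[0,1]$. Then

$$\|D^{1-\vartheta}TD^{\vartheta-1}\|_{\ell_p\to\ell_p}\le\|DTD^{-1}\|_{\ell_q\to\ell_q}^{1-\vartheta}\,\|T\|_{\ell_2\to\ell_2}^{\vartheta}.$$

**Lemma S.1.** *(a) Suppose that $F_{p,w}(x)\ge\kappa\sum_\ell|x_\ell|^p$ on $\mathbb R^L$, where $\kappa\ge0$. Then, for vectors $x_1,\dots,x_L$ in any real inner product space,*

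$$\sum_{\ell,j}w_\ell|x_\ell|^{p-2}\Sigma_{\ell j}\langle x_\ell,x_j\rangle\ge\kappa\sum_\ell|x_\ell|^p .$$

*(b) Suppose that $q>2$, $w>0$ and $F_{q,w}\ge0$. Put $w_\ell(p)=w_\ell^{(p-2)/(q-2)}$. Then $F_{p,w(p)}(x)\ge c(q-p)|x|^p$ for $2\le p\le q$. In particular, every $p\in[2,p^*)$ is stable.*

*(c) If $p$ is stable, then $\|G^{-1}g\|_p\le C_p\|g\|_p$ for all partitions and all $g\in\mathcal V$.*

*Proof.* (a) Apply the hypothesis to a centered Gaussian vector $(W_\ell)$ with covariances $\langle x_\ell,x_j\rangle$, and take expectations. By Gaussian regression,

$$\mathrm E\,W_\ell^{\langle p-1\rangle}W_j=\mathrm E|N(0,1)|^p\;|x_\ell|^{p-2}\langle x_\ell,x_j\rangle .$$

(b) Let $D=\operatorname{diag}(w_\ell^{1/q})$. By (a), applied to $\mathbb C=\mathbb R^2$, the quantity $\sum_\ell w_\ell|x_\ell|^q$ is nonincreasing along complex solutions of $\dot x=-\Sigma x$. Hence $\|De^{-t\Sigma}D^{-1}\|_{\ell_q\to\ell_q}\le1$. Also, $\|e^{-t\Sigma}\|_{\ell_2\to\ell_2}\le e^{-\sigma t}$.

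Interpolate with $\vartheta=2(q-p)/\{p(q-2)\}$, for which $(1-\vartheta)p/q=(p-2)/(q-2)$. This gives

$$\sum_\ell w_\ell(p)|(e^{-t\Sigma}x)_\ell|^p\le e^{-p\vartheta\sigma t}\sum_\ell w_\ell(p)|x_\ell|^p .$$

Differentiating at $t=0$ proves (b).

(c) By (S.2) and Hölder's inequality, $u=G^{-1}g$ satisfies $c\|u\|_p^p\le C\|u\|_p^{p-1}\|g\|_p$. ∎

### S.2. PROOF OF THEOREM 1(i) AND (ii)

*Part (i).* The value $p=2$ is stable, and stability is an open condition by compactness of the unit sphere. Thus $p^*>2$, and $p^*$ is unstable if it is finite.

Suppose that $r\le1$. The Perron–Frobenius theorem, applied to each irreducible block, gives $v>0$ with $Av\le v$. Put $w_\ell=v_\ell^{2-p}$ and $x_\ell=v_\ell y_\ell$. Young's inequality gives $|y_\ell|^{p-1}|y_j|\le\{(p-1)|y_\ell|^p+|y_j|^p\}/p$. Since $A$ is symmetric,

$$F_{p,w}(x)\ge\sum_\ell v_\ell|y_\ell|^p\{v_\ell-(Av)_\ell\}\ge0 .$$

This holds for all $p$, so $p^*=\infty$ by Lemma S.1(b).

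Suppose that $r>1$. Take a nonzero $v\ge0$ with $Av=rv$, and fix $t\in(1/r,1)$. Given $p$ and $w>0$, let $\ell$ maximize $w_\ell v_\ell^p$. Put $x_\ell=v_\ell$, and $x_j=-t\operatorname{sgn}(\Sigma_{\ell j})v_j$ for $j\ne\ell$. Then $(\Sigma x)_\ell=(1-tr)v_\ell$, and

$$F_{p,w}(x)\le w_\ell v_\ell^p\,(1-tr+Ct^{p-1}),$$

where $C$ does not depend on $p$ or $w$. This is negative for large $p$, so $p^*<\infty$.

*Part (ii).* Let $\|g\|_\infty\le1$ and $u=G^{-1}g$. If $r<1$, the numbers $b_\ell=\max_k|u_{k\ell}|$ satisfy $b\le\mathbf 1+Ab$, and hence $b\le(I-A)^{-1}\mathbf 1$. If $r=1$, combine (S.1) with Lemma S.1(c) for large $p$.

Now let $r>1$. The equation $Gu=g$ splits over the irreducible blocks of $\Sigma$, and each block has critical value at least $p^*$. Blocks with infinite critical value have just been treated. We may therefore assume that $\Sigma$ is irreducible and $q=p^*<\infty$.

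Take a subsequential limit of normalized weights as $p\uparrow q$. This gives a nonzero $w\ge0$ with $F_{q,w}\ge0$. In fact $w>0$. Otherwise, irreducibility gives indices with $w_\ell>0=w_j$ and $\Sigma_{\ell j}\ne0$, and then $F_{q,w}\{t\mathbf e_\ell-\operatorname{sgn}(\Sigma_{\ell j})\mathbf e_j\}<0$ for small $t>0$.

Write $F_p=F_{p,w(p)}$, using the formula for $w(p)$ also when $p>q$. The derivative $\partial_pF_p(x)$ is jointly continuous near $p=q$. At each zero of $F_q$ on the unit sphere, Lemma S.1(b) gives $\partial_pF_p(x)|_{p=q}\le-c$.

By compactness, there is $\kappa\in(0,1)$ such that $F_{q+\kappa}\le F_q-c\kappa/2$ on an open neighborhood of these zeros. On the rest of the sphere, $F_q$ is bounded away from zero. By homogeneity, with new constants,

$$c|x|^{q+\kappa}\le C|x|^\kappa F_q(x)-F_{q+\kappa}(x)\qquad(x\in\mathbb R^L). \tag{S.3}$$

For $p\in\{q,q+\kappa\}$ we have $p-1<q$. Hence (S.2) and Lemma S.1(c) give

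$$|\operatorname{ave}_kF_p(u_k)|\le C\|u\|_{p-1}^{p-1}\le C .$$

Average (S.3) over $x=u_k$, and use $F_q\ge0$ and (S.1). We obtain

$$M^{-1}\|u\|_\infty^{q+\kappa}\le C(1+\|u\|_\infty^\kappa).$$

Thus $\|u\|_\infty\le CM^{1/q}$. ∎

### S.3. PROOF OF THEOREM 1(iii)

Let $q=p^*$, and fix $p\in[2,q)$ with $1/p-1/q\le\gamma/2$. We construct a heavy-tailed vector $x$ for which every $\mathrm E\{(\Sigma x)_\ell\mid x_\ell\}$ is bounded. The clusters are then formed by sorting independent copies of $x$.

*Step 1: the direction.* Put $\Phi(v)=\{v_\ell^{\langle q-1\rangle}(\Sigma v)_\ell\}_{\ell\le L}$. The compact convex hull of $\{\Phi(v):|v|=1\}$ meets $(-\infty,0]^L$. Otherwise, strict separation would give $w\ge0$ with $F_{q,w}>0$ on the sphere. Since $\Phi(\mathbf e_\ell)=\mathbf e_\ell$, these weights would be positive, and $q$ would be stable.

Take a convex combination lying in $(-\infty,0]^L$. Add nonnegative multiples of the $\Phi(\mathbf e_\ell)$ to make it zero, renormalize, and symmetrize using $\Phi(-v)=\Phi(v)$. We obtain a symmetric, finitely supported random unit vector $V$ with

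$$\mathrm E\{V_\ell^{\langle q-1\rangle}(\Sigma V)_\ell\}=0,\qquad \ell=1,\dots,L. \tag{S.4}$$

*Step 2: the radius.* Let $U$ be independent of $V$, with $\Pr(U>t)=t^{-q}$ for $t\ge1$. Put $x=UV$ and $\mu_\ell(x_\ell)=\mathrm E\{(\Sigma x)_\ell\mid x_\ell\}$.

Let $\chi$ be a bounded odd function vanishing on $[-1,1]$. Since $|V_\ell|\le1$, a change of variable and (S.4) give

$$\mathrm E\{\chi(x_\ell)(\Sigma x)_\ell\}=\mathrm E\Big\{(\Sigma V)_\ell\int_0^\infty\chi(tV_\ell)qt^{-q}dt\Big\}=\mathrm E\{V_\ell^{\langle q-1\rangle}(\Sigma V)_\ell\}\int_1^\infty\chi(t)qt^{-q}dt=0 .$$

By symmetry, $\mu_\ell$ is odd. It therefore vanishes almost surely on $\{|x_\ell|>1\}$ and on $\{x_\ell=0\}$. On $\{0<|x_\ell|\le1\}$, the variable $U$ is bounded because $V$ has finite support. Hence $|\mu_\ell|\le C$.

*Step 3: the partitions.* Draw independent copies $x_1,\dots,x_K$, and now write $x$ for this array. For each $\ell$, sort the subgroups by $x_{k\ell}$, breaking ties by index. Let $\mathbb G_\ell$ consist of the $M$ consecutive blocks of size $d$.

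Put $\tau=M^{1/q}$. Let $y$ be obtained by clipping every entry of $x$ to $[-\tau,\tau]$, and put $z=Py\in\mathcal V$. Then

$$\mathrm E\|x-y\|_p^p\le\mathrm E\,U^p1\{U>\tau\}\le C\tau^{p-q}.$$

Clipping preserves order, so the ranges of $y_{k\ell}$ over the clusters of $\mathbb G_\ell$ sum to at most $2\tau$. Thus $\|y-z\|_p^p\le C\tau^p/M=C\tau^{p-q}$, and

$$\mathrm E\|x-z\|_p^p\le C\tau^{p-q}. \tag{S.5}$$

*Step 4: an approximate equation.* Let $\mu$ be the array with entries $\mu_\ell(x_{k\ell})$. Put $\omega=\Sigma x-\mu$ and $g=P\mu$, so that $\|g\|_\infty\le C$.

Fix $\ell$ and condition on $(x_{k\ell})_{k\le K}$. Then $\mathbb G_\ell$ is determined, and the $\omega_{k\ell}$ are independent and centered. For $d$ independent centered variables $W_j$, the Marcinkiewicz–Zygmund and Jensen inequalities give

$$\mathrm E\Big|d^{-1}\sum_jW_j\Big|^p\le C_pd^{-p/2-1}\sum_j\mathrm E|W_j|^p .$$

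Apply this in each cluster. Since $\mathrm EU^p<\infty$,

$$\mathrm E\|P\omega\|_p^p\le Cd^{-p/2}\le CM^{p/q-1}=C\tau^{p-q}. \tag{S.6}$$

Let $u=G^{-1}g$. Then $G(z-u)=P\Sigma(z-x)+P\omega$. Lemma S.1(c) holds for every realization of the partitions, so (S.5) and (S.6) yield

$$\mathrm E\|x-u\|_p^p\le C\tau^{p-q}. \tag{S.7}$$

*Step 5: conclusion.* Let $\Lambda^*\ge1$ be the largest Lebesgue constant over partitions into $M$ clusters of size $d$. For some $C\ge1$, we have $\|u\|_\infty\le b:=C\Lambda^*$ almost surely. Therefore

$$\mathrm E\|x-u\|_p^p\ge\mathrm E(U-b)_+^p\ge b^p\Pr(U>2b)=2^{-q}b^{p-q}.$$

Since $p<q$, comparison with (S.7) gives $b\ge c\tau$. Thus $\Lambda^*\ge cM^\theta$. ∎

### S.4. TWO LEMMAS FOR THE SPLINE ESTIMATOR

By (A2), $\Gamma(f,f)\asymp|f|^2$. Put $\hat\Gamma_k(f,g)=n_0^{-1}\sum_iZ_{ik}(f)Z_{ik}(g)$.

We use Theorem 5.39 of Vershynin (2012). For $n_0$ independent isotropic sub-Gaussian vectors in dimension $j\le n_0$, and $0\le t\le n_0^{1/2}$, the sample second-moment matrix is within $C(\sqrt j+t)/\sqrt{n_0}$ of the identity with probability at least $1-2e^{-ct^2}$.

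Take $t=n_0^{1/4}$, and use a union bound over $k\le K$ and $N\le n_0^{1/2}$. We obtain an event $\Omega$, determined by the predictors and with probability tending to one, on which

$$|\hat\Gamma_k(f,g)-\Gamma(f,g)|\le\delta|f||g|,\qquad \delta=Cn_0^{-1/4}\le CM^{-1/8}, \tag{S.8}$$

for all such $k,N$ and all $f,g\in(\mathbb R\times\mathcal S_N^L)+\mathbb R\phi_k$. From now on we work on $\Omega$, with $n$ large and $N\le n_0^{1/2}$.

For $v,x\in\mathcal V_N$, define

$$\mathcal B(v,x)=\operatorname{ave}_k\Big\{\hat\Gamma_k(v_k,x_k)+\sum_{\ell\ge1}\lambda_\ell J(v_{k\ell},x_{k\ell})\Big\},\qquad \xi(v)=n^{-1}\sum_{i,k}\varepsilon_{ik}Z_{ik}(v_k).$$

The minimizer of (3) is unique and equals $\bar f+\tilde f$, where

$$\mathcal B(v,\bar f)=\operatorname{ave}_k\hat\Gamma_k(v_k,\phi_k),\qquad \mathcal B(v,\tilde f)=\xi(v)\qquad(v\in\mathcal V_N). \tag{S.9}$$

**Lemma S.2.** *Let $p$ be stable. There is $\eta_0>0$ such that the following holds for $\eta\le\eta_0$, uniformly in $N$ and $\lambda$. If $x\in\mathcal V_N$ and numbers $t_k\ge0$ satisfy*

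$$|\mathcal B(v,x)|\le\operatorname{ave}_k\,t_k\Big\{|v_k|+\sum_{\ell\ge1}\sqrt{\lambda_\ell J(v_{k\ell})}\Big\}\qquad(v\in\mathcal V_N),$$

*then $\|x\|_\infty\le CM^{1/p}\|t\|_p$.*

*Proof.* Take weights that show stability, put $w_0=1$, and test with $v_{k\ell}=w_\ell|x_{k\ell}|^{p-2}x_{k\ell}$. This array belongs to $\mathcal V_N$, and $|v_k|\le C|x_k|^{p-1}$. Lemma S.1(a) gives $\Gamma_0(v_k,x_k)\ge2c|x_k|^p$. Hence $\hat\Gamma_k(v_k,x_k)\ge c|x_k|^p$ when $\eta+\delta$ is small.

The penalty contributes $Q_k=\sum_\ell w_\ell|x_{k\ell}|^{p-2}\lambda_\ell J(x_{k\ell})$ to the left side. On the right side,

$$t_k\sum_\ell\sqrt{\lambda_\ell J(v_{k\ell})}\le Q_k+Ct_k^2|x_k|^{p-2}.$$

After cancelling the $Q_k$, Hölder's inequality gives

$$c\|x\|_p^p\le C\|t\|_p\|x\|_p^{p-1}+C\|t\|_p^2\|x\|_p^{p-2}.$$

Thus $\|x\|_p\le C\|t\|_p$, and (S.1) completes the proof. ∎

Let $e$ be the constant function $\sqrt3$. Then $|e|=1$, $e\in\mathcal S_N$ and $J(\cdot,e)=0$. For a cluster $\mathcal G\in\mathbb G_\ell$, let $z(v)\in\mathcal V_N$ equal $Mv$ in component $\ell$ on $\mathcal G$, and zero elsewhere.

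**Lemma S.3.** *Given the predictors, each $\tilde f_{k\ell}$ is centered Gaussian, with variance at most $C/m$ in every unit direction. Moreover, for any nonrandom $k$ and $\ell\ge1$,*

$$\sup_{N,\lambda}|\langle\tilde f_{k\ell},e\rangle|=O_P\big(\sqrt{\log n/m}\big).$$

*Proof.* Give $\mathcal V_N$ the inner product $[\cdot,\cdot]$ associated with $\|\cdot\|_2$. Then $\mathcal B$ is represented by $T_\lambda=T_0+\sum_\ell\lambda_\ell J_\ell$. Here $cI\preceq T_0\preceq CI$, and $J_\ell\succeq0$ acts only on component $\ell$. The vector representing $\xi$ is conditionally $N(0,T_0/n)$.

Let $\mathcal G$ contain $k$. For $|v|=1$, we have $\langle\tilde f_{k\ell},v\rangle=[z(v),T_\lambda^{-1}\xi]$ and $\|z(v)\|_2^2=M$. The variance is therefore at most $CM/n=C/m$.

For uniformity, put $S_\lambda=(I+\sum_\ell\lambda_\ell J_\ell)^{-1}$. Its $\ell$th diagonal block decreases with $\lambda_\ell$ in the positive semidefinite order, and has trace in $[0,Cn]$. The norm of the difference of two such blocks is at most the difference of their traces. Hence the family $\{S_\lambda\}$ has a $1/n$-net with at most $(Cn^2)^L$ members. Furthermore,

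$$T_\lambda^{-1}-T_{\lambda'}^{-1}=T_\lambda^{-1}S_\lambda^{-1}(S_\lambda-S_{\lambda'})S_{\lambda'}^{-1}T_{\lambda'}^{-1},$$

and $T_\lambda^{-1}S_\lambda^{-1}=I-T_\lambda^{-1}(T_0-I)$ is uniformly bounded, as is its adjoint. The same values of $\lambda$ thus give a $C/n$-net for $\{T_\lambda^{-1}\}$.

Since $\dim\mathcal V_N\le CMn_0^{1/2}$, the conditional means of $\|\xi\|_2^2$ sum over $N$ to at most $C$. The discretization error is therefore $O_P(\sqrt M/n)$, uniformly in $N$. A Gaussian union bound over $N$ and the nets finishes the proof. ∎

### S.5. PROOF OF THEOREM 2

Since $n\le n_0^3$, $s\ge3$ and $\theta<1/2$, we have

$$n_0^{1/(2s+1)}\le N_*\le2n_0^{3/7},\qquad M^\theta N_*^{-s}\asymp\sqrt{N_*/m}\asymp R_n. \tag{S.10}$$

*Part (i).* A function with bounded $s$th derivative is uniformly within $CN^{-s}$ of a spline of degree $s$ on our knots (de Boor 2001, Chapter XII). Apply this to $\mathcal I\alpha_{k\ell}$, subtract the spline's value at $1$, and take the negative derivative. Doing so once per cluster gives $\phi^*\in\mathcal V_N$ with $\|\phi^*-\phi\|_\infty\le CN^{-s}$.

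Choose a stable $p$ with $1/p\le\theta+\epsilon$. For $\lambda=0$,

$$\mathcal B(v,\bar f-\phi^*)=\operatorname{ave}_k\hat\Gamma_k(v_k,\phi_k-\phi_k^*).$$

Lemma S.2 gives $\|\bar f-\phi\|_\infty\le CM^{\theta+\epsilon}N^{-s}$. By Lemma S.3 and Gaussian concentration for the $(L+1)M$ cluster blocks, $\|\tilde f\|_\infty=O_P(\sqrt{(N+\log M)/m})$.

*Part (ii).* It suffices to prove the lower bound $cM^{-2s\epsilon}R_n$ for every $\epsilon\in(0,1/\{4s(4s+2)\})$. Choose a stable $p$ with $1/p\le\theta+\epsilon$. Since the classes $\mathcal P_\eta$ are nested, we may assume that $\eta\le\eta_0$.

*Step 1: the model.* Take the partitions from Theorem 1(iii), and put $\mathbb G_0=\mathbb G_1$. By Section S.1, there are $g,u\in\mathcal V$ with

$$Gu=g,\qquad\|g\|_\infty\le1,\qquad\|u\|_p\le C,\qquad\|u\|_\infty\ge cM^\theta. \tag{S.11}$$

Let $\nu=\lceil N_*M^{2\epsilon}\rceil$, and define $h$ by $\mathcal Ih(t)=\cos(2\pi\nu t)-\cos(4\pi\nu t)$. Then $|h|=1$ and $\langle h,e\rangle=0$. Set

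$$\Gamma(f,v)=\Gamma_0(f,v)+\eta\sum_{\ell\ge1}\big\{\langle f_\ell,e\rangle\langle v_\ell,h\rangle+\langle f_\ell,h\rangle\langle v_\ell,e\rangle\big\}.$$

The perturbation has norm $\eta$. In the coordinates $\mathcal If_\ell$, the functional part of $\Gamma$ extends to a bounded positive form on $L^2[0,1]^L$. Let $W$ be a centered linear Gaussian process with this covariance, and let $X_\ell(t)$ be its value at $1_{[0,t]}$ placed in component $\ell$. The increments have variance at most $C|t-t'|$, so there is a continuous version. This process satisfies (A2) and has the required form $\Gamma$.

Take

$$\beta_k=0,\qquad\alpha_{k\ell}=a\,g_{k\ell}h,\qquad a=c_0\nu^{-s}.$$

For small $c_0$, (A3) holds with $\sup_t|\alpha_{k\ell}(t)|\le1/2$. Adding cluster-specific constants to the parameters shifts every oracle estimator by those constants and leaves its error unchanged. Small generic constants therefore make the clusters distinct, and we may omit them from the analysis.

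We now split the tuning parameters into two sets. We will use the polynomial inverse inequality: a spline $v$ of degree $\varrho$ whose knot intervals have length at least $1/(2N_*)$ satisfies

$$\|v\|_{L^2}\le CN_*|v|,\qquad J(v)\le CN_*^6|v|^2. \tag{S.12}$$

This follows by rescaling each polynomial piece of $\mathcal Iv$ to the unit interval.

*Step 2: the case $N>N_*$ and $\lambda_\ell<N_*^{-6}$ for some $\ell$.* Here the noise is large.

Keep only the knots $j\lfloor(N+1)/N_*\rfloor/(N+1)$, $1\le j<N_*$. They define a subspace of $\mathcal S_N$ of dimension at least $N_*$ on which (S.12) holds. By the Courant–Fischer theorem, the $N_*$ smallest eigenvalues of $J$ on $(\mathcal S_N,\langle\cdot,\cdot\rangle)$ are at most $CN_*^6$. Let $\mathcal U_N$ be the span of the corresponding eigenvectors. Then

$$\lambda_\ell|J(v,v_1)|\le C|v||v_1|\qquad(v\in\mathcal U_N,\ v_1\in\mathcal S_N).$$

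Fix a cluster $\mathcal G\in\mathbb G_\ell$ and a unit $v\in\mathcal U_N$, regarded also as a parameter supported on component $\ell$. Write $\hat f=\hat f^{N,\lambda}$. Testing (S.9) with $z(v)$ gives

$$\xi\{z(v)\}=d^{-1}\sum_{k\in\mathcal G}\big\{\hat\Gamma_k(v,\hat f_k-\phi_k)+\lambda_\ell J(v,\hat f_{k\ell})\big\}\le C\{\mathcal L(\hat f)+a\}.$$

The left side does not depend on $\lambda$. It is linear in $v$ and conditionally Gaussian, with variance at least $c/m$. Its squared supremum over unit $v\in\mathcal U_N$ therefore stochastically dominates $c\chi^2_{N_*}/m$. The supremum exceeds $c\sqrt{N_*/m}$ with probability at least $1-e^{-cN_*}$.

By (S.10), we may take a union bound over $N$ and $\ell$. Also, $a\le CM^{-\theta}R_n=o(R_n)$. With probability tending to one, $\mathcal L(\hat f^{N,\lambda})\ge cR_n$ for all tuning parameters in this case.

*Step 3: the case $N\le N_*$, or $\lambda_\ell\ge N_*^{-6}$ for all $\ell$.* Here the estimator cannot fit $h$, and the crossing amplifies the resulting bias.

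For every $v\in\mathcal S_N$ and every $\ell\ge1$,

$$\|v\|_{L^2}\le CN_*\big\{|v|+\sqrt{\lambda_\ell J(v)}\big\}.$$

If $N\le N_*$, this follows from (S.12). Otherwise, apply to $F=\mathcal Iv$ the inequality

$$\|F'\|_{L^2}\le C\big(N_*\|F\|_{L^2}+N_*^{-2}\|F'''\|_{L^2}\big),$$

which is the Sobolev interpolation inequality rescaled to $N_*$ equal subintervals.

By Fubini's theorem, $\langle v,h\rangle=\int_0^1v(t)\{\int_0^t\mathcal Ih\}\,dt$, and the inner integral is at most $1/\nu$ in absolute value. Hence

$$|\langle v,h\rangle|\le CM^{-2\epsilon}\big\{|v|+\sqrt{\lambda_\ell J(v)}\big\}. \tag{S.13}$$

Define $f^\circ\in\mathcal V_N$ by $f^\circ_{k0}=0$ and $f^\circ_{k\ell}=\eta a\,u_{k\ell}e$. Since $J(\cdot,e)=0$,

$$\mathcal B(v,\bar f-f^\circ)=-\operatorname{ave}_k\hat\Gamma_k(v_k,f_k^\circ-\phi_k)\qquad(v\in\mathcal V_N).$$

A direct calculation gives

$$\Gamma(v_k,f_k^\circ-\phi_k)=\eta a\sum_{\ell\ge1}\langle v_{k\ell},e\rangle(\Sigma u_k-g_k)_\ell+a\sum_{\ell\ge1}\langle v_{k\ell},h\rangle(\eta^2u_k-\Sigma g_k)_\ell .$$

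The first sum averages to zero over $k$, because $P\Sigma u=g$ and $v_{k\ell}$ is constant on clusters. The second is bounded by (S.13). By (S.8), replacing $\Gamma$ with $\hat\Gamma_k$ costs at most $C\delta a(1+|u_k|)|v_k|$, and $\delta\le CM^{-2\epsilon}$.

Lemma S.2 therefore applies with $t_k=CaM^{-2\epsilon}(1+|u_k|)$. By (S.11),

$$\|\bar f-f^\circ\|_\infty\le CaM^{1/p-2\epsilon}\le CaM^{\theta-\epsilon}.$$

Choose a nonrandom pair $(k,\ell)$ with $|u_{k\ell}|\ge cM^\theta$. For large $n$, uniformly over the tuning parameters in this case,

$$|\langle\bar f_{k\ell}-\alpha_{k\ell},e\rangle|\ge caM^\theta\ge cM^{-2s\epsilon}R_n .$$

By Lemma S.3, the noise in this direction is uniformly $O_P(\sqrt{\log n/m})$. This is $o_P(M^{-2s\epsilon}R_n)$, by (S.10), $M\le n_0^2$ and the choice of $\epsilon$. Steps 2 and 3 cover all tuning parameters. ∎

### S.6. PROOFS OF THEOREM 3 AND COROLLARY 1

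*Upper bound.* Fix $\mathcal G\in\mathbb G_\ell$, and let $\bar\phi=d^{-1}\sum_{k\in\mathcal G}\phi_k$. Its $\ell$th component is the true value on $\mathcal G$. It satisfies (A3), so it has a spline approximation $\bar\phi^*$ with error $O(N^{-s})$. The fit $\check f$ on $\mathcal G$ satisfies, for $v\in\mathbb R\times\mathcal S_N^L$,

$$d^{-1}\sum_{k\in\mathcal G}\hat\Gamma_k(v,\check f-\bar\phi^*)=m^{-1}\sum_{k\in\mathcal G}\sum_iZ_{ik}(v)\{\varepsilon_{ik}+Z_{ik}(\phi_k-\bar\phi^*)\}.$$

For $|v|=1$, the right side has unconditional mean $\Gamma(v,\bar\phi-\bar\phi^*)=O(N^{-s})$. Its summands are independent and have bounded sub-exponential norms.

Apply Bernstein's inequality on a $1/2$-net of the unit sphere, of size at most $e^{CN}$, and take a union bound over the $(L+1)M$ clusters. The deviations from the mean are uniformly $O_P(\sqrt{(N+\log M)/m})$. On $\Omega$, the form on the left is bounded below by $c|\cdot|^2$. The loss is therefore

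$$O_P\big(N^{-s}+\sqrt{(N+\log M)/m}\big)=O_P(m^{-s/(2s+1)}).$$

*Minimax bound.* Take $\Gamma=\Gamma_0$, and set all parameters to zero except the coefficient $\alpha$ on one cluster of $\mathbb G_1$. With $N=\lceil m^{1/(2s+1)}\rceil$, let

$$\mathcal I\alpha(t)=c_1N^{-s}\sum_{j=1}^N\omega_j\psi(Nt-j+1),\qquad\omega\in\{0,1\}^N,$$

where $\psi$ is a nonzero smooth function supported in $(0,1)$. Assumption (A3) holds for small $c_1$.

The Varshamov–Gilbert lemma gives $2^{N/8}$ such functions whose mutual distances are at least $cc_1N^{-s}$. Their Kullback–Leibler divergences are $m|\alpha-\tilde\alpha|^2/2\le Cc_1^2N$. For small $c_1$, Fano's inequality shows that every estimator has loss at least a constant multiple of $N^{-s}$, with probability bounded away from zero, in one of these models. Neither argument uses $d\ge M^\gamma$.

*Corollary 1.* Theorem 3 with singleton clusters gives SSLS the loss $O_P(n_0^{-s/(2s+1)})$. Moreover,

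$$R_n\,n_0^{s/(2s+1)}=(M^\theta d^{-s})^{1/(2s+1)}\asymp K^{\{\theta(1-\zeta)-s\zeta\}/(2s+1)}.$$

The exponent is positive, so Theorem 2(ii) with small $\epsilon$ proves the claim. ∎
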